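# Sharp Smoothness Thresholds for Quantile Regression with Covariate-Dependent Censoring in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many regression studies of lifetimes, censoring depends on the covariates. We study the partial linear quantile model under conditionally independent censoring, with a finite-valued linear covariate and a second covariate that is a $d$-vector or a curve. The two conditional survival functions are bounded away from zero, Hölder of orders $a$ and $b$ in the covariate, and Hölder of order $r\ge1$ in time. The theory of missing data suggests that $a+b$ should govern estimation. We show that the relevant index is $s=a+b-\min(a,b)/r$. For an unknown covariate density bounded above and below, the coefficients of a linear quantile model are root-$n$ estimable if $s>d/2$ and are not if $s<d/2$. A nonparametric component of smoothness $\alpha\ge a$ has its uncensored pointwise rate if $s>\alpha d/(2\alpha+d)$, and a polynomially slower rate if $s<\alpha d/(2\alpha+d)$. When the covariate distribution is known, the root-$n$ threshold holds with $a+b-\min(a,b)/(2r)$ in place of $s$. For curves with an arbitrary distribution on a set of entropy of order $\epsilon^{-\gamma}$, with $a\le\alpha\le1$ and $b\le1$, both components have minimax rate exactly $(\log n)^{-\min(\alpha,s)/\gamma}$.

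**Keywords** Quantile regression · Conditionally independent censoring · Semi-functional partial linear model · Double robustness · Minimax rates

**Mathematics Subject Classification** 62G20 · 62N02 · 62C20

## 1 Introduction

Nonparametric functional data analysis treats a curve as a point of a semi-metric space and assumes that conditional distributions vary smoothly over that space [11]. Semi-functional partial linear models add a few covariates whose effects are linear. Their quantile version was studied in [9] for complete data.

Ling, Yang, Yu, Ding and Jia [17] extended that work to right censored responses. They weight by the Kaplan–Meier estimator, assuming that the censoring time is independent of both the lifetime and the covariates. They leave conditionally independent censoring as an open problem. It is the natural assumption in their Alzheimer's disease application, where dropout may depend on a patient's baseline condition.

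For vector covariates, conditional independence is usually handled with the local Kaplan–Meier estimator of [3]; see [7, 8, 15, 26], and [5] for semiparametric models. These papers give sufficient conditions. They do not say how much smoothness any method must have in order to retain the rate available with complete data.

For responses missing at random, this question has a well-known answer. If the outcome regression and the observation probability have Hölder orders $a$ and $b$ in $d$ variables, the threshold for root-$n$ estimation of the mean is $a+b=d/2$ [21, 23]. It is the same whether the covariate density is known or merely bounded above and below [18]. The sum appears because the bias of a doubly robust estimator is a product of two errors. Related results cover conditional treatment effects [14] and quantile treatment effects [30].

Censored data also admit doubly robust estimators [22, 24]. Their bias, however, is the integral over time of one error against the increments of the other. The uniform norms of the errors do not control this integral, so existing analyses impose conditions on the integral itself [27, 28]. To our knowledge, it has not been determined whether this is a weakness of particular estimators or a limit on all of them. We show that it is a limit on all of them, and we measure it.

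For a fixed $\tau\in(0,1)$, consider the model

$$T=Z^\top\beta+m(\chi)+\varepsilon,\qquad P(\varepsilon\le0\mid W)=\tau,\qquad W=(Z,\chi). \tag{1.1}$$

We observe $n$ independent copies of $(W,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Throughout, $Z$ takes finitely many values and $T,C$ are independent given $W$. Let their conditional survival functions be bounded away from zero during follow-up, with Hölder orders $a$ and $b$ in $\chi$ and order $r\ge1$ in time. Define

$$s=a+b-\frac{a\wedge b}{r},\qquad s^*=a+b-\frac{a\wedge b}{2r}. \tag{1.2}$$

Under the assumptions of Sect. 3, our findings are as follows.

- If $\chi$ has an unknown density on $[0,1]^d$, bounded above and below, the root-$n$ threshold for the linear model is $s=d/2$. For $m$ of smoothness $\alpha\ge a$, the threshold for the uncensored pointwise rate is $s=\alpha d/(2\alpha+d)$.
- If the covariate distribution is known, the root-$n$ threshold is $s^*=d/2$. Thus an ancillary distribution can decide whether root-$n$ estimation is possible.
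- If $\chi$ is a curve with an arbitrary distribution on a set of polynomial entropy, and the smoothness orders in $\chi$ are at most one, then $\alpha\wedge s$ determines the exact minimax rate for $\beta$ and $m$.

The upper bounds combine local additive hazard regression [1, 16] with the undersmoothing and independent nuisance samples of [20]. The main new ingredient is a family of models whose two hazards oscillate in time and jointly shift the quantile. It rests on a fact familiar from rough path theory [12]: a uniformly small planar path can enclose a comparatively large area. We conceal this area by a prior on the covariate density. Moment matching under a rough design was used for variance estimation in [2], and the role of the design is also studied in [10, 13]. Logarithmic lower bounds for functional regression appear in [19].

Section 2 constructs the estimator, and Sect. 3 states the assumptions and results. Section 4 gives examples and Sect. 5 concludes. All proofs are in Sect. 6.

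## 2 Methodology

Write $S(t|w)=P(T>t\mid W=w)$ and $G(t|w)=P(C>t\mid W=w)$. Put $\Lambda_T=-\log S$, $\Lambda_C=-\log G$ and $q(w)=z^\top\beta+m(\chi)$. The constants $L$, $M$ and $\gamma$ are those of Sect. 3.1. Let $L_0=L-1/M$, and let $[t]$ be the point of $[0,L_0]$ nearest to $t$.

We divide the covariate space into *cells* $\{z\}\times F$, each with a vector $B(w)$ of basis functions.

- *Vector covariate.* Let $\kappa=\lceil\log^2n\rceil$ and $h=1/\lfloor\{n/(24M\kappa^2)\}^{1/d}\rfloor$. The sets $F$ are cubes of side $h$. The vector $B$ is a basis of the polynomials of degree at most $\ell=\lceil a\vee b\rceil$, orthonormal for the uniform distribution on $F$.
- *Functional covariate.* Let $\kappa=\lceil n^{1/8}\rceil$. There are at most $\sqrt n$ sets $F$, of diameter at most $h\asymp(\log n)^{-1/\gamma}$, and $B=1$.

The procedure has three steps.

First, from a block of $\kappa$ observations in a cell, compute

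$$\widetilde\Lambda_T(t|w)=\frac1\kappa\sum_iB(w)^\top\widehat\Sigma(Y_i)^\dagger B(W_i)\,\Delta_iI(Y_i\le t),\qquad \widehat\Sigma(u)=\frac1\kappa\sum_iB(W_i)B(W_i)^\top I(Y_i\ge u).$$

Here $\dagger$ replaces each eigenvalue $x$ by $1/(x\vee\lambda_0)$, where $\lambda_0=\exp(-2M)/(2M^2)$. Let $K$ be a smooth function supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. For $t\in[0,L_0]$ set

$$\mathcal K_\varpi f(t)=\int K(u)\{f(t+\varpi u)-f(\varpi u)\}\,du,\qquad \widehat\Lambda_T=\mathcal K_\varpi\widetilde\Lambda_T,\quad \varpi=h^{a/r}/M. \tag{2.1}$$

Define $\widehat\Lambda_C$ in the same way, with $1-\Delta_i$ and $b$ in place of $\Delta_i$ and $a$.

Second, we exponentiate without introducing appreciable bias, using a symmetric form of the series estimator of [4]. Put

$$\mathcal E(x_1,\dots,x_\kappa)=\sum_{J\subset\{1,\dots,\kappa\}}\frac{(\kappa-|J|)!}{\kappa!}\prod_{l\in J}x_l .$$

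For independent arguments with common mean $x$, its expectation is $\sum_{j\le\kappa}x^j/j!$. From $2\kappa$ disjoint blocks of the cell, form the independent estimators

$$\widehat R(u|w)=\mathcal E\big((\widehat\Lambda_C^{(l)}(u|w))_{l\le\kappa}\big),\qquad \widehat Q(u,t|w)=\mathcal E\big((\widehat\Lambda_T^{(l)}(u|w)-\widehat\Lambda_T^{(l)}(t|w))_{\kappa<l\le2\kappa}\big)$$

of $1/G(u|w)$ and $S(t|w)/S(u|w)$. For each of $\kappa^2$ further observations of the cell, compute the doubly robust substitute for $I(T_i>t)$,

$$\Gamma_i(t)=I(Y_i>t)\widehat R(t)+(1-\Delta_i)I(Y_i\le t)\widehat Q(Y_i,t)\widehat R(Y_i)-\int_0^{t\wedge Y_i}\widehat Q(u,t)\,d\widehat R(u), \tag{2.2}$$

with all functions evaluated at $W_i$.

Third, for a family $\mathcal C$ of cells and a regressor vector $v(w)$, let $N=\kappa^2|\mathcal C|$ and

$$\widehat\Psi(\theta)=\frac1N\sum_iv(W_i)\big\{\Gamma_i([v(W_i)^\top\theta])-(1-\tau)\big\}. \tag{2.3}$$

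The estimator $\widehat\theta$ minimizes $|\widehat\Psi|$ over a grid of mesh $N^{-1/2}$ in $\Theta=[-M,M]^{\dim v}$. It is set to zero if a required cell has too few observations. We use three choices of $\mathcal C$ and $v$.

1. If $m$ is affine, use all cells and $v=(z,1,\chi)$.
2. To estimate an $\alpha$-smooth $m$ at $\chi_0\in[0,1]^d$, use the cells over a cube of side $H\asymp n^{-1/(2\alpha+d)}$ that contains $\chi_0$. Let $v$ consist of $z$ and the monomials in $(\chi-\chi_0)/H$ of degree less than $\alpha$.
3. For a functional covariate, treat each $F$ separately, using the cells $\{z\}\times F$ and $v=(z,1)$.

When the covariate distribution is known, we add a correction to (2.3). It is constructed in the proof of Theorem 3.2.

## 3 Theoretical Results

### 3.1 Notations and Assumptions

The Hölder norm of order $t>0$ is the largest of the uniform norms of the derivatives up to order $\lceil t\rceil-1$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the highest of them. Order zero means the uniform norm. The covariate $Z$ lies in a fixed finite set $\mathcal Z$ that affinely spans $\mathbb R^p$.

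Fix $r\ge1$, and $a,b\ge0$ with $a+b>0$. Also fix a horizon $L$ and a constant $M$ that is sufficiently large in terms of the other fixed quantities. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these fixed quantities, and all statements are for large $n$.

**(A1)** $T,C\ge0$ are independent given $W$.

**(A2)** For every $w$, the functions $\Lambda_T(\cdot|w)$ and $\Lambda_C(\cdot|w)$ vanish at zero and have Hölder norms of order $r$ on $[0,L]$ at most $M$.

**(A3)** For every $z$ and $t\le L$, the functions $\Lambda_T(t|z,\cdot)$ and $\Lambda_C(t|z,\cdot)$ have Hölder norms of orders $a$ and $b$, respectively, at most $M$.

**(A4)** Model (1.1) holds with $|\beta|\le M$, and $m$ has Hölder norm of order $\alpha$ at most $M$, where $\alpha>0$ and $\alpha\ge a$. For every $w$, we have $q(w)\in[1/M,L-2/M]$, and the hazard of $T$ is at least $1/M$ within distance $1/M$ of $q(w)$.

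We impose one of two design assumptions.

**(A5)** $\chi\in[0,1]^d$, and $W$ has a density with values in $[1/M,M]$. Here $p=0$ is allowed. We also allow $\alpha=\infty$, meaning that $m$ is affine with coefficients bounded by $M$.

**(A5′)** $\chi$ has an arbitrary distribution on a semi-metric space $(S_{\mathcal F},\varrho)$ whose Kolmogorov entropy satisfies $\log N_\epsilon(S_{\mathcal F})\asymp\epsilon^{-\gamma}$ as $\epsilon\to0$, for some $\gamma>0$. Also $p\ge1$, $P(Z=z\mid\chi)\ge1/M$ for all $z\in\mathcal Z$, and $\alpha,b\le1$.

*Comments on the assumptions.* By (A2), $S$ and $G$ are at least $\exp(-M)$ on $[0,L]$, which is the usual follow-up condition. Hence (A2) and (A3) are equivalent, up to constants, to the same conditions on $S$ and $G$. Smoothness of conditional distribution functions in the covariate is the customary assumption in kernel theory [11]. The case $r=1$ means bounded densities. The case $r=2$ means Lipschitz densities, as assumed for the errors in [17]. Taking $a=0$ or $b=0$ removes all smoothness in $\chi$ from the corresponding distribution.

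### 3.2 Main Results

Under (A1)–(A5), let $\mathcal R_n$ be the minimax expected error, over all estimators, for the following target. If $\alpha<\infty$, it is $m(\chi_0)$ at a fixed point. If $\alpha=\infty$, it is the vector of all regression coefficients. Put

$$\rho=\frac1{2+d/\alpha}.$$

Then $n^{-\rho}$ is the classical rate without censoring [6], and $\rho=1/2$ in the linear model.

**Theorem 3.1** *Under (A1)–(A5),*

$$n^{-\rho}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-\rho}+\Big(\frac{\log^4n}{n}\Big)^{s/d}. \tag{3.1}$$

*In particular, $\mathcal R_n\asymp n^{-\rho}$ if $s>\rho d$. If $s<\rho d$, then*

$$\mathcal R_n\gtrsim n^{-2/(2+d/\alpha+d/s)}, \tag{3.2}$$

*which is polynomially slower than $n^{-\rho}$.*

**Theorem 3.2** *Let $\alpha=\infty$. Fix any distribution of $W$ satisfying (A5), and let $\mathcal R_n^*$ be the minimax risk under (A1)–(A4) when this distribution is known. If $s^*>d/2$, then $\mathcal R_n^*\asymp n^{-1/2}$. If $s^*<d/2$, then*

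$$\mathcal R_n^*\gtrsim n^{-2s/\{2s+d-(a\wedge b)/r\}}, \tag{3.3}$$

*which is polynomially slower than $n^{-1/2}$.*

**Theorem 3.3** *Under (A1)–(A4) and (A5′),*

$$\inf_{\widehat\beta}\sup_P\mathbb E|\widehat\beta-\beta|\ \asymp\ \inf_{\widehat m}\sup_P\mathbb E\int|\widehat m-m|\,dP_\chi\ \asymp\ (\log n)^{-(\alpha\wedge s)/\gamma}.$$

*If $C$ is also required to be independent of $(T,W)$, both risks are of order $(\log n)^{-\alpha/\gamma}$.*

The same arguments give the exact exponent for a marginal survival probability, with no regression model.

**Theorem 3.4** *Fix $t_0\in(0,L_0]$. Under (A1)–(A3) and (A5), the minimax expected error for estimating $P(T>t_0)$ is $n^{-\min(1/2,\,s/d)+o(1)}$.*

*Comments on the main results.* Whenever $a\wedge b>0$, we have $s<s^*<a+b$. The rule from missing data therefore fails for every finite $r$, even with a known design, and it is recovered only as $r\to\infty$. For $r=1$ we have $s=a\vee b$, so the smoothness of the rougher survival function contributes nothing to the thresholds under an unknown design. By Theorem 3.3, letting censoring depend on the curve leaves the functional rate unchanged exactly when $s\ge\alpha$.

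We do not settle the equality cases $s=\rho d$ and $s^*=d/2$, although (3.1) determines the first up to a logarithmic factor. Below the thresholds, Theorems 3.1 and 3.2 bound the exponent without identifying it.

## 4 Examples

Suppose that $a=b$. The table gives the critical value of $a$ for root-$n$ estimation in the linear model. The corresponding value for a mean with missing responses is $d/4$ under either design.

| Regularity in time | Unknown design | Known design |
|---|---|---|
| Bounded densities ($r=1$) | $d/2$ | $d/3$ |
| Lipschitz densities ($r=2$) | $d/3$ | $2d/7$ |
| General $r$ | $rd/(4r-2)$ | $rd/(4r-1)$ |

For instance, take five continuous covariates, bounded densities and $a=b=2$. The rule from missing data predicts root-$n$ estimation, since $4>5/2$. In fact $s=2$ and $s^*=3$. Root-$n$ estimation is possible when the covariate distribution is known. When it is unknown, no estimator is uniformly faster than $n^{-4/9}$.

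For a functional example, let $S_{\mathcal F}$ be a bounded Lipschitz ball of curves on $[0,1]$ with the uniform metric, so that $\gamma=1$. Take $\alpha=1$ and $a=b=1/2$. Independent censoring gives the rate $(\log n)^{-1}$. Conditionally independent censoring gives $(\log n)^{-3/4}$ for Lipschitz densities and $(\log n)^{-1/2}$ for bounded densities.

## 5 Conclusion

Under Hölder conditions on the survival functions, censoring in continuous time demands more smoothness than the theory of missing responses predicts. The two hazards can oscillate together and move a quantile while both survival functions stay uniformly close to a baseline. At the root-$n$ threshold this costs $(a\wedge b)/r$ orders of smoothness, and knowledge of the covariate distribution recovers exactly half of the loss.

Our estimators are built to establish rates. They use the smoothness constants, and we have not studied them numerically. Adaptation, limit distributions and the exact exponents below the thresholds remain open. We also make no root-$n$ claim for $\beta$ when $m$ is nonparametric.

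## 6 Proofs

For the upper bounds, we condition on the cell to which each observation belongs. The observations are then independent, and identically distributed within cells. Under (A5), Chernoff's inequality shows that, with probability $1-O(n^{-2})$, every cell contains between $12\kappa^2$ and $O(\kappa^2)$ observations. The targets are bounded, so we may work on this event. Primes denote derivatives in time.

**Lemma 6.1** *Let $e_T=\mathbb E\widehat\Lambda_T-\Lambda_T$. The following hold uniformly in $w$, on the time interval $[0,L_0]$.*

*(i) The total variation of $\widehat\Lambda_T$ is $O(1)$. Replacing one observation changes $\widehat\Lambda_T$ by $O(1/\kappa)$ in total variation. Also $\mathbb E|\widehat\Lambda_T'(t)|\lesssim1$.*

*(ii) We have $e_T(0)=0$, $|e_T|\lesssim h^a$ and $|e_T'|\lesssim h^{a(1-1/r)}$.*

*(iii) Under (A5), let $\Lambda_T(I|\cdot)$ be the increment over an interval $I$. On any cube of side $g\le1$, it is uniformly approximated by a polynomial of degree at most $\ell$ with error $O(\min\{g^a,|I|g^{a(1-1/r)}\})$.*

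*The same statements hold for $C$, with $b$ in place of $a$.*

**Proof** We have $(\mathcal K_\varpi f)'(t)=\int\varpi^{-1}K((u-t)/\varpi)\,df(u)$. Thus $\mathcal K_\varpi$ is bounded in the uniform and total variation norms. Integration by parts and Taylor's formula give

$$\|(\mathcal K_\varpi f)'\|_\infty\lesssim\frac{\|f\|_\infty}{\varpi},\qquad \|\mathcal K_\varpi\Lambda_T-\Lambda_T\|_\infty\lesssim\varpi^r,\qquad \|(\mathcal K_\varpi\Lambda_T-\Lambda_T)'\|_\infty\lesssim\varpi^{r-1}. \tag{6.1}$$

The map $\dagger$ is bounded and is Lipschitz in the Frobenius norm. So $\widetilde\Lambda_T$ has at most $\kappa$ jumps, each of size $O(1/\kappa)$. Replacing one observation alters its own jump and changes each other jump by $O(\kappa^{-2})$. The jump times have bounded densities. This proves (i).

For (ii), put $l_i(u)=\kappa^{-1}B(w)^\top\widehat\Sigma(u)^\dagger B(W_i)I(Y_i\ge u)$. These weights are bounded and predictable. By (A1), compensating the counting processes gives

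$$\mathbb E\widetilde\Lambda_T(t|w)=\mathbb E\sum_i\int_0^tl_i(u)\,\Lambda_T(du|W_i).$$

Each exit from the risk set changes the vector $(l_i)$ by $O(1/\kappa)$ in the sum norm. Hence the uniform norms and total variations of the step functions $l_i$ sum to $O(1)$.

Since $\mathbb E\widehat\Sigma(L)\succeq2\lambda_0\mathrm{Id}$, Hoeffding's inequality gives $\widehat\Sigma(L)\succeq\lambda_0\mathrm{Id}$ except with probability $O(\exp(-c\kappa))$. On this event, $\sum_il_i(u)B(W_i)=B(w)$ for every $u\le L$.

By (A3), on the cell we can write $\Lambda_T(u|\cdot)=B^\top\vartheta(u)+f(u,\cdot)$ with $|f|\lesssim h^a$. The weights reproduce the first term exactly, and summation by parts bounds the contribution of $f$ by $O(h^a)$. Therefore $\|\mathbb E\widetilde\Lambda_T-\Lambda_T\|_\infty\lesssim h^a$. Now (ii) follows from (6.1) and

$$e_T=\mathcal K_\varpi(\mathbb E\widetilde\Lambda_T-\Lambda_T)+(\mathcal K_\varpi\Lambda_T-\Lambda_T).$$

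For (iii), let $P(u,\cdot)$ be the least squares polynomial approximation of $\Lambda_T(u|\cdot)$ on the cube. Its uniform error is $O(g^a)$, which gives the first bound. With $\varpi=g^{a/r}/M$, (6.1) gives $|(\mathcal K_\varpi P-\Lambda_T)'|\lesssim g^{a(1-1/r)}$. Since $\mathcal K_\varpi P$ is a polynomial in $\chi$, integration over $I$ gives the second bound. □

**Lemma 6.2** *The variables $\Gamma_i(t)$ are uniformly bounded, and*

$$\mathbb E\{\Gamma_i(t)\mid W_i=w\}=S(t|w)\Big[1+\int_0^t\{1-\exp(e_T(u)-e_T(t))\}\,d\exp(e_C(u))\Big]+O(n^{-10}). \tag{6.2}$$

*The integral is $O(h^s)$. Moreover, $P(|\widehat\Psi(\theta)-\mathbb E\widehat\Psi(\theta)|>x)\lesssim\exp(-cNx^2)$ for every $\theta$ and $x>0$.*

**Proof** On bounded arguments, $\mathcal E$ is bounded, its first partial derivatives are $O(1/\kappa)$, and its second partial derivatives are $O(1/\kappa^2)$. By Lemma 6.1(i), $\widehat Q$ is bounded and $\widehat R$ has bounded total variation. Replacing one observation of a block changes $\widehat Q$ by $O(\kappa^{-2})$ uniformly, and $\widehat R$ by $O(\kappa^{-2})$ in total variation. It therefore changes each of the $\kappa^2$ variables $\Gamma_i$ of that cell by $O(\kappa^{-2})$. So each of the $3N$ observations affects $\widehat\Psi$ by $O(1/N)$, and McDiarmid's inequality gives the tail bound.

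Expression (2.2) is affine in each of the independent estimators $\widehat Q$ and $\widehat R$, so we may replace them by their means. Up to $O(n^{-10})$, these are

$$\bar Q(u,t)=\frac{S(t)}{S(u)}\exp(e_T(u)-e_T(t)),\qquad \bar R(u)=\frac{\exp(e_C(u))}{G(u)}.$$

The same accuracy holds for the derivative of $\bar R$. Averaging over $(Y_i,\Delta_i)$ then gives

$$S(t)G(t)\bar R(t)-\int_0^t\bar Q(u,t)S(u)\,d(G\bar R)(u),$$

which is (6.2).

The integral in (6.2) is $O(\|e_T\|_\infty\|e_C'\|_\infty)$. We may also integrate by parts against $\exp(e_C)-1$. Both boundary terms vanish, and the bound becomes $O(\|e_C\|_\infty\|e_T'\|_\infty)$. By Lemma 6.1(ii), the smaller of the two is $O(h^s)$. □

For the three choices in Sect. 2, there is $\theta^*\in\Theta$ such that $|q-v^\top\theta^*|$ is, respectively, zero, $O(H^\alpha)$ and $O(h^\alpha)$ on the cells used. It consists of $\beta$ and the affine coefficients of $m$, its scaled Taylor coefficients at $\chi_0$, or one of its values on $F$. Let $\nu$ be the equally weighted average of the conditional laws of $W$ in these cells, and define

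$$\Psi_0(\theta)=\int v\,\big\{S([q+v^\top(\theta-\theta^*)]\,|\,w)-(1-\tau)\big\}\,d\nu .$$

**Lemma 6.3** *There is $c_*>0$ with the following property. Suppose that, for a fixed vector $\mathbf u$ and a number $\eta_0$,*

$$|\mathbb E\widehat\Psi(\theta)+\mathbf u-\Psi_0(\theta)|\le\eta_0+\tfrac12c_*|\theta-\theta^*|\quad\text{for all }\theta\in\Theta .$$

*Then the grid minimizer $\widehat\theta$ of $|\widehat\Psi+\mathbf u|$ satisfies $\mathbb E|\widehat\theta-\theta^*|\lesssim N^{-1/2}+\eta_0$.*

**Proof** In each case $v$ is bounded, and the eigenvalues of $\int vv^\top d\nu$ are bounded below. By (A4) and monotonicity of $S$,

$$-(\theta-\theta^*)^\top\Psi_0(\theta)\gtrsim\int|v^\top(\theta-\theta^*)|\min\{|v^\top(\theta-\theta^*)|,1/M\}\,d\nu\gtrsim|\theta-\theta^*|^2 .$$

Hence $c_*|\theta-\theta^*|\le|\Psi_0(\theta)|\lesssim|\theta-\theta^*|$ for some $c_*>0$.

Put $\xi=\widehat\Psi-\mathbb E\widehat\Psi$, and let $\theta^\circ$ be a grid point nearest to $\theta^*$. Comparing the criterion at $\widehat\theta$ and $\theta^\circ$ gives

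$$\tfrac14c_*|\widehat\theta-\theta^*|\le\sum_\theta\big(|\xi(\theta)|-\tfrac14c_*|\theta-\theta^*|\big)_++|\xi(\theta^\circ)|+2\eta_0+O(N^{-1/2}),$$

where the sum is over the grid. By Lemma 6.2, $\mathbb E|\xi(\theta^\circ)|\lesssim N^{-1/2}$, and the expectation of the sum is at most a constant times

$$N^{-1/2}\sum_\theta\exp(-cN|\theta-\theta^*|^2)\lesssim N^{-1/2}.\qquad\square$$

We now construct the models for the lower bounds. We use the method of two priors [25, Sect. 2.7.4]. If their mixtures are at total variation distance at most $1/2$, and their target values are separated by order $\delta$ with prior probability tending to one, then the minimax risk is at least of order $\delta$.

Choose the unit of time so that $L=8$, or so that $t_0=4$ in Theorem 3.4. In the baseline model both hazards equal $\lambda=-\log(1-\tau)/4$, so $q=4$. Give label 1 to whichever of $T,C$ has smoothness $a\wedge b$, and label 2 to the other. For small smooth functions $x(t,w)$ and $y(t,w)$ that vanish outside $0<t<2$, set

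$$\Lambda_2(t|w)=\lambda t+\int_0^t\frac{y}{1+x}\,du,\qquad \Lambda_1(t|w)=2\lambda t-\log(1+x)-\Lambda_2(t|w). \tag{6.3}$$

Then $P(Y>t|w)=\exp(-2\lambda t)(1+x)$. Relative to the baseline, the conditional density of $(Y,\Delta)$ is

$$1+x-\frac{x'+y}{\lambda}\ \text{ for an exit of type 1},\qquad 1+x+\frac y\lambda\ \text{ for an exit of type 2}. \tag{6.4}$$

The observed law is thus affine in $(x,y)$, whereas the quantile depends on the nonlinear quantity $\int y/(1+x)$.

We need bumps $\psi_k$ in the covariate, vanishing outside sets $O_k$, and a reference distribution $\mu$.

- Under (A5), take a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi^2(\cdot-k)=1$. For a scale $h\le1$, chosen anew below, let $\psi_k=\psi(\chi/h-k)$ and $O_k=\{|\chi/h-k|_\infty<1\}$. Give $k$ the colour $k\bmod2$. Let $\mu$ be uniform on $\mathcal Z\times[0,1]^d$.
- Under (A5′), choose $n^3$ points $\chi_k$ at mutual distances at least $h\asymp(\log n)^{-1/\gamma}$. Let $\psi_k=(1-2\varrho(\chi,\chi_k)/h)_+$ and $O_k=\{\psi_k>0\}$, with a single colour. Let $\mu$ be uniform on $\mathcal Z\times\{\chi_k\}$.

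In both cases, sets $O_k$ of the same colour are disjoint, and $\sum_k\psi_k^2=1$ holds $\mu$-almost everywhere. Write $n_c$ for the number of colours.

Assign disjoint subintervals of $(0,1)$ of equal length to the colours. Let $\phi_k$ be smooth, nonzero and 1-periodic, with $|\phi_k|\le1$. In each period it is supported inside the subinterval of its colour and is odd about that subinterval's midpoint. Take all $\phi_k$ to be translates of one function, and put

$$g(u)=\int_0^1\frac{\phi_k^2}{1-u^2\phi_k^2}\,dt .$$

Let $\phi_*$ be a smooth probability density supported in $(1,2)$. Define

$$\omega=\lceil h^{-(a\wedge b)/r}\rceil,\qquad \epsilon=c_0\omega^{-r},\qquad \delta=c_1h^s .$$

Let $D(w)$ be a function whose $j$th derivatives in $\chi$ are $O(\delta h^{-j})$ for $j\ge0$. Under (A5′), such bounds refer only to the uniform norm and the Lipschitz constant.

Take a sign $\zeta$, numbers $|A_k|\le\bar A$, and signs $\sigma_k$ that may change from one period of $\phi_k(\omega t)$ to the next. Put

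$$x=\epsilon\sum_k\sigma_k\psi_k\phi_k(\omega t)I(t<1),$$

$$y=\zeta D\Big\{-\sum_k\frac{\sigma_kA_k\psi_k}{\epsilon\,g(\epsilon\psi_k)}\phi_k(\omega t)I(t<1)+\Big(1-\sum_kA_k\psi_k^2\Big)\phi_*(t)\Big\}. \tag{6.5}$$

**Lemma 6.4** *Choose $c_0$ small, and then $c_1$ small in terms of $c_0$ and $\bar A$. Then (6.3) and (6.5) define hazards in $[\lambda/2,2\lambda]$ that satisfy (A2) and (A3). The contributions of $x$ and of $y$ to (6.4) are each at most $1/4$ in absolute value. With a sign depending only on the label of $T$,*

$$\Lambda_T(t|w)=\lambda t\pm\zeta D(w)\quad(t\ge2),\qquad q(w)=4\mp\zeta D(w)/\lambda. \tag{6.6}$$

*If the term in $\phi_*$ is deleted, the same holds with $D\sum_kA_k\psi_k^2$ in place of $D$ in (6.6).*

**Proof** At any $(t,w)$, at most one oscillating term is nonzero. Oddness of $\phi_k$ gives

$$\int_0^1\frac{\sigma\phi_k}{1+\sigma u\phi_k}\,dt=-u\,g(u)\qquad(\sigma=\pm1).$$

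Hence each full period contributes exactly $\omega^{-1}\zeta D\sum_kA_k\psi_k^2$ to $\int y/(1+x)$. Summing over the $\omega$ periods and adding the last term of (6.5) proves (6.6).

An incomplete period contributes $O(\delta/(\epsilon\omega))$, and

$$\delta\le\frac{\delta}{\epsilon\omega}\lesssim\frac{c_1}{c_0}h^{s-(a\wedge b)(1-1/r)}=\frac{c_1}{c_0}h^{a\vee b}\lesssim\frac{c_1}{c_0}\omega^{-r}.$$

Thus $\Lambda_2-\lambda t$ is at most a small multiple of $h^{a\vee b}$. In the explicit expressions for the full and incomplete periods, each derivative in $\chi$ costs a factor $O(1/h)$. Each derivative of $\Lambda_2-\lambda t$ in time costs a factor $O(\omega)$. So $\Lambda_2-\lambda t$ has small Hölder norms of order $a\vee b$ in $\chi$ and order $r$ in time.

The function $\log(1+x)$ has size $O(\epsilon)$, where $\epsilon=c_0\omega^{-r}\le c_0h^{a\wedge b}$, and its derivatives have the same costs. It therefore has small Hölder norms of orders $a\wedge b$ and $r$. Since $r\ge1$, the functions $x$, $x'$ and $y$ are uniformly small. The remaining claims follow. □

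A single observation in $O_k$ cannot detect the oscillation once $\sigma_k$ is averaged out, but two observations can. The next lemma uses the unknown design to conceal the sign $\zeta$ from small groups of observations as well.

**Lemma 6.5** *Fix an integer $J\ge2$ and let $\bar\mu=\max_k\mu(O_k)$. There are a constant $\bar A$ and a prior on the design and on $(\sigma_k,A_k)$, not depending on $\zeta$, such that $dP_W/d\mu\in[3^{-n_c},3^{n_c}]$ depends only on $\chi$. The $n$-sample mixtures for $\zeta=\pm1$ have total variation distance at most*

$$O\big(n\bar\mu^{1/2}\|D\|_{L^2(\mu)}\big)+O\big(n(n\bar\mu)^J\big)+o(1). \tag{6.7}$$

*If the term in $\phi_*$ is deleted from (6.5), the first term of (6.7) can be omitted.*

**Proof** Let $V$ be uniform on $[1/2,3/2]$. By linear independence of the monomials, there is a polynomial $f$ with

$$\mathbb E\{Vf(V)\}=1,\qquad \mathbb E\{V^jf(V)\}=0\quad(2\le j\le J). \tag{6.8}$$

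Let $\bar A=\max_{[1/2,3/2]}|f|$, and let $A\in\{-\bar A,\bar A\}$ satisfy $\mathbb E(A|V)=f(V)$. Take independent copies $(V_k,A_k)$ and independent fair signs $\sigma_k$, constant in time. Let the design density be proportional to

$$\pi(\chi)=\prod_{k:\,\chi\in O_k}V_k .$$

To remove the normalizing constant, we enlarge the experiment. Draw $2\cdot3^{n_c}n$ covariates from $\mu$, and retain each with probability $(2/3)^{n_c}\pi(\chi)$. Generate responses at the retained points, and reveal the rejected covariates too. With probability $1-o(1)$, uniformly in the parameters, at least $n$ points are retained. The first $n$ then form a sample from the model. It suffices to bound the distance in this larger experiment.

Condition on all covariates and retention indicators, whose law does not depend on $\zeta$. Let $t_k$ and $j_k$ be the numbers of drawn and retained points in $O_k$. The probability that some $t_k$ exceeds $J$ is $O(n(n\bar\mu)^J)$, so assume that none does. As a function of $V_k$, the likelihood of the conditioning data is $V_k^{j_k}$ times a polynomial of degree at most $t_k-j_k$. We use three facts.

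(a) If $j_k\ge2$, the conditional law of the vector $(A_l)$ is invariant under changing the sign of $A_k$. Indeed, the part of its probability function that is odd in $A_k$ integrates $f(V_k)$ against a combination of $V_k^2,\dots,V_k^J$. This vanishes by (6.8).

(b) If $j_k=1$, then $\sigma_k$ occurs in only one factor of the response likelihood, and does so linearly by (6.4). Averaging over it deletes the $k$th oscillating terms of both $x$ and $y$.

(c) If $t_k=j_k=1$, then $A_k$ is conditionally independent of the other $A_l$, with mean $\mathbb E\{Vf(V)\}/\mathbb EV=1$. At the observed points, $1-\sum_lA_l\psi_l^2=\sum_l(1-A_l)\psi_l^2$. After (b), averaging over $A_k$ deletes the $k$th term of this sum.

Perform the averages in (b) and (c). Couple the remaining variables under $\zeta=1$ and $\zeta=-1$ by reversing every $A_k$ with $j_k\ge2$ and keeping the others fixed. This is a valid coupling by (a). The functions $x$ then agree, as do all remaining oscillating terms of $y$. If the term in $\phi_*$ is absent, the two conditional mixtures are equal.

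Otherwise, the two response densities at $W_i$ differ by $O(|D(W_i)|)$. They differ only if $W_i$ shares some $O_k$ with another drawn point. Both are at least $1/2$. Squared Hellinger distance is jointly convex and is subadditive over products, so its value for the conditional mixtures is at most a constant times

$$\sum_iD(W_i)^2\,I(W_i\text{ shares some }O_k\text{ with another drawn point}).$$

The expectation of this sum is $O(n^2\bar\mu\|D\|_{L^2(\mu)}^2)$. This proves (6.7). □

**Proof of Theorem 3.1** By Lemma 6.2, Lemma 6.3 applies with $\mathbf u=0$. For $\alpha=\infty$, we have $N\asymp n$ and $\eta_0\lesssim h^s+n^{-10}$. For $\alpha<\infty$, we have $N\asymp nH^d$ and $\eta_0\lesssim H^\alpha+h^s$. Since $h^d\asymp\log^4n/n$, the upper bound in (3.1) follows.

For the lower bounds, let $\varphi$ be a smooth compactly supported function with $\varphi(0)=1$. Put $D=c_1H^\alpha\varphi((\chi-\chi_0)/H)$ if $\alpha<\infty$, and let $D$ be constant if $\alpha=\infty$.

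First take $\Lambda_C=\lambda t$ and $\Lambda_T=\lambda t\pm D\int_0^t\phi_*$, with any fixed design. These models satisfy the assumptions because $a\le\alpha$. Their $n$-sample squared Hellinger distance is $O(n\|D\|_{L^2(\mu)}^2)$. Taking $H=n^{-1/(2\alpha+d)}$, or $D=c_1n^{-1/2}$, proves $\mathcal R_n\gtrsim n^{-\rho}$.

Now let $s<\rho d$, and use Lemmas 6.4 and 6.5 with

$$h^s=n^{-2/(2+d/\alpha+d/s)},\qquad H=h^{s/\alpha},$$

taking $D=\delta$ if $\alpha=\infty$. Since $s<\rho d<\alpha$, we have $H\ge h$, so $D$ is admissible. By (6.6), all these models satisfy (A4), and the two target values differ by $2\delta/\lambda$.

Our choice gives $n^2h^dH^dh^{2s}=1$, so the first term of (6.7) is $O(c_1)$. The inequality $d/s>2+d/\alpha$ makes $nh^d$ a negative power of $n$. Choose $J$ so that the second term tends to zero, and then choose $c_1$ small. This proves (3.2). The same inequality shows that its exponent is less than $\rho$. □

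**Proof of Theorem 3.2** *Lower bounds.* The bound $n^{-1/2}$ was just proved for any design. Let $s^*<d/2$. In (6.5), take $A_k=1$ and $D=\delta$, with independent fair signs for every bump and every period. The term in $\phi_*$ vanishes, and (6.6) holds.

The perturbations occupy $O(\omega h^{-d})$ disjoint boxes in the space of $(W,Y)$, each of probability $O(h^d/\omega)$. On a box, (6.4) has the form $1+\sigma(f_1+\zeta f_2)$, where $|f_1|\lesssim\epsilon\omega$ and $|f_2|\lesssim\delta/\epsilon$. Both functions integrate to zero under the baseline, because (6.4) is a probability density for all small $(x,y)$. Hence the allocation of observations to boxes has the same law under every parameter. Given this allocation, the boxes are independent.

A box with $j$ observations has mixture density $\mathbb E_\sigma\prod_{i\le j}\{1+\sigma(f_{1i}+\zeta f_{2i})\}\ge2^{-j}$. A term of its expansion that depends on $\zeta$ contains an odd number of factors $f_2$, and therefore an odd number of factors $f_1$. The squared Hellinger distance for the box is thus at most $c_2^j(\omega\delta)^2I(j\ge2)$, for a constant $c_2$. If $nh^d\le1$, the expected sum over boxes is at most a constant times

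$$\omega h^{-d}(nh^d/\omega)^2(\omega\delta)^2=n^2h^d\omega\delta^2 .$$

Take $h=n^{-2/\{2s+d-(a\wedge b)/r\}}$. Then $nh^d\le1$ because $2s<d$, and the last display is $O(c_1^2)$. This proves (3.3). Its exponent is less than $1/2$ exactly when $s^*<d/2$.

*Upper bound.* By Theorem 3.1, we may assume $s\le d/2<s^*$. Return to the cells and the scale $h$ of Sect. 2. The measure $\nu$ is now known. Choose $\eta\in(0,1)$ so small that

$$n^\eta h^{s^*}\log n\lesssim n^{-1/2}. \tag{6.9}$$

Compute a preliminary estimator $\widetilde\theta$ from $3\kappa^2$ observations per cell. Then $\mathbb E|\widetilde\theta-\theta^*|\lesssim h^s$. Condition on it, put $\widetilde q=[v^\top\widetilde\theta]$, and use fresh observations for everything below.

*Step 1: the bias is an area.* Let $\mathcal A(t|w)=\int_0^te_T\,de_C$. We claim that the integral in (6.2) equals $-\mathcal A(t|w)+O(h^{a+b})$. Put $x_t=e_T(t)$ and

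$$F(x,y)=\{1-\exp(x-x_t)\}\exp(y)+x-x_t .$$

The integral in (6.2) equals $\int_0^tF(e_T,e_C)\,de_C-\mathcal A(t|w)+e_T(t)e_C(t)$. We have $F(x_t,y)=0$, and $\partial_xF=O(h^{a\wedge b})$ on the relevant range.

If $a\ge b$, then $F=O(h^{a+b})$, which suffices. If $a<b$, put $F_1(x,y)=\int_0^yF(x,y_1)\,dy_1$. This function vanishes at both ends of the path $(e_T,e_C)$, so $\int F\,de_C=-\int\partial_xF_1\,de_T=O(h^{a+b})$. The claim follows.

Lemma 6.1(ii), with integration by parts if $a<b$, also gives

$$|\mathcal A(t|w)-\mathcal A(t_1|w)|\lesssim h^s|t-t_1|+h^{a+b}.$$

In particular $|\mathcal A|\lesssim h^s$. With $U=\int v(w)\mathcal A(\widetilde q(w)|w)\,d\nu$, we obtain

$$\mathbb E\widehat\Psi(\theta)=\Psi_0(\theta)-(1-\tau)U+O\big(n^{-1/2}+h^s|\theta-\theta^*|+h^s|\widetilde\theta-\theta^*|\big).$$

Suppose that $\widehat U$ is independent of $\widehat\Psi$ and satisfies $\mathbb E|\widehat U-U|\lesssim n^{-1/2}$. Apply Lemma 6.3 conditionally, with $\mathbf u=(1-\tau)\widehat U$. The resulting risk is $O(n^{-1/2}+h^{2s})$. This is $O(n^{-1/2})$, since $2s\ge a+b\ge s^*$. It remains to construct $\widehat U$.

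*Step 2: decomposition in time.* We refine Riemann sums as in Young's theory of integration [29]. Let $\mathcal D_j$ be the partition of $[0,L_0]$ into $2^j$ equal intervals. Write $I^-$ and $I^+$ for the halves of $I$, and $f(I)$ for the increment of $f$ over $I$.

Consider the left Riemann sum of $\mathcal A(t|w)$ over those $I\in\mathcal D_j$ contained in $[0,t]$. Passing to level $j+1$ adds $\sum_Ie_T(I^-)e_C(I^+)$ and at most one boundary term of size $O(h^{a+b})$. At level $j_0=\lceil\eta\log_2n\rceil$, the Riemann sum is $O(n^\eta h^{a+b})$. At level $j_1=\lceil\log_2n\rceil$, it is within $O(1/n)$ of the integral. By (6.9),

$$U=\sum_{j_0\le j<j_1}\sum_{I\in\mathcal D_j}\big\langle\mathbf 1_I\,v\,e_T(I^-),\,e_C(I^+)\big\rangle+O(n^{-1/2}). \tag{6.10}$$

Here $\mathbf 1_I(w)$ indicates that $I\subset[0,\widetilde q(w)]$, and inner products are taken coordinatewise in $L^2(\nu)$.

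*Step 3: projection in the covariate.* At level $j$, subdivide the cells into cubes of side $h_j\le h$, where $2^jh_j^d\asymp n^\eta h^d$. For $I\in\mathcal D_j$, let $\Pi_I$ be the orthogonal projection onto the products of $\mathbf 1_I$ with piecewise polynomials of degree at most $\ell+1$ on these cubes. Its kernel $K_I$ is known, vanishes between different cells, and satisfies $\iint K_I^2\,d\nu\,d\nu\lesssim h_j^{-d}$.

Replace each summand of (6.10) by $\langle v\,e_T(I^-),\Pi_Ie_C(I^+)\rangle$. The error is at most the product of the norms of the two projection residuals. The functions $\mathbb E\widehat\Lambda_T$ and $\mathbb E\widehat\Lambda_C$ are polynomials of degree at most $\ell$ on each cell, and $v$ is affine. So only $\Lambda_T$ and $\Lambda_C$ contribute to the residuals. By Lemma 6.1(iii), the total error at level $j$ is at most a constant times

$$\min\{2^jh_j^{a+b},\,h_j^s\}\le2^{j/2}h_j^{s^*}=(2^jh_j^d)^{1/2}h_j^{s^*-d/2}\lesssim n^{\eta/2}h^{s^*}.$$

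The first inequality takes the geometric mean and uses $s^*=(a+b+s)/2$. By (6.9), the sum over levels is $O(n^{-1/2})$.

*Step 4: estimation.* In each cell, use $\kappa$ new blocks to form $\widehat H=\mathcal E((\widehat\Lambda_T^{(l)}+\widehat\Lambda_C^{(l)})_l)$. With one more block for $\widehat\Lambda_T$ and one more observation $(W,Y,\Delta)$, put

$$X_T(I)=\int_I\widehat H(u|W)\,I(Y\ge u)\,\widehat\Lambda_T(du|W)-\Delta\,I(Y\in I)\,\widehat H(Y|W).$$

Define $X_C(I)$ analogously from separate data, and call the covariate of its single observation $W^\circ$. Altogether, at most $12\kappa^2$ observations per cell have been used. Set

$$\widehat U=|\mathcal C|^{-2}\sum_{\text{cells}}\ \sum_{j_0\le j<j_1}\sum_{I\in\mathcal D_j}K_I(W,W^\circ)\,v(W)\,X_T(I^-)X_C(I^+).$$

Up to $O(n^{-10})$, the mean of $X_T(I)$ given $W$ is $\bar X_T(I)=\int_I\exp(e_T+e_C)\,de_T$, and likewise for $C$. Hence

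$$\mathbb E\widehat U=\sum_{j,I}\langle v\bar X_T(I^-),\Pi_I\bar X_C(I^+)\rangle+O(1/n).$$

Use labels 1 and 2 as before, with $\epsilon_1=h^{a\wedge b}$ and $\epsilon_2=h^{a\vee b}$. A direct bound for label 1 and integration by parts for label 2 give

$$|\bar X_1(I)-e_1(I)|\lesssim\epsilon_1|I|,\qquad |\bar X_2(I)-e_2(I)|\lesssim\epsilon_2(\epsilon_1+|I|).$$

Also $|e_1(I)|\lesssim\epsilon_1\wedge|I|$ and $|\bar X_2(I)|\lesssim\epsilon_2$. Since $\Pi_I$ is a contraction, replacing both $\bar X$ by $e$ changes each inner product by $O(h^{a+b}|I|)$. Together with Steps 2 and 3, this shows $|\mathbb E\widehat U-U|\lesssim n^{-1/2}$.

Finally, Lemma 6.1(i) gives $\sum_{I\in\mathcal D_j}|X_T(I^-)|\lesssim1$ and $\mathbb E(|X_T(I)|\mid W)\lesssim|I|$, and likewise for $C$. By Cauchy–Schwarz,

$$\Big|\sum_{I\in\mathcal D_j}K_I\,v\,X_T(I^-)X_C(I^+)\Big|^2\lesssim\sum_{I\in\mathcal D_j}K_I^2\,|X_T(I^-)|\,|X_C(I^+)| .$$

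The cells are independent and each has $\nu$-measure $1/|\mathcal C|$. The variance of the level-$j$ part of $\widehat U$ is therefore at most a constant times

$$|\mathcal C|^{-2}\sum_{I\in\mathcal D_j}|I|^2\iint K_I^2\,d\nu\,d\nu\lesssim h^{2d}2^{-j}h_j^{-d}\asymp n^{-1-\eta}\log^4n .$$

Summing the standard deviations over the $O(\log n)$ levels gives $o(n^{-1/2})$. □

**Proof of Theorem 3.3** Call a set $F$ of the partition usable if each cell $\{z\}\times F$ contains at least $3\kappa^2$ observations. With probability $1-O(n^{-2})$, every $F$ with $P_\chi(F)\ge n^{-2/3}$ is usable. The other sets have total probability at most $n^{-1/6}$.

On a usable set, Lemmas 6.2 and 6.3 estimate $\beta$ and $m$ with expected error $O(h^\alpha+h^s+1/\kappa)$. Take $\widehat\beta$ from the first usable set, and put $\widehat m=0$ on unusable sets. This proves the upper bounds. Under independent censoring we may take $b=1$, and then $s\ge1\ge\alpha$.

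For the lower bound $h^s$, apply Lemmas 6.4 and 6.5 with $J=2$. Here $\bar\mu=n^{-3}$, so (6.7) tends to zero. The choice $D=\delta z_1$ separates $\beta_1$ by $2\delta/\lambda$, and the choice $D=\delta$ separates $m$ by the same constant. Since $dP_W/d\mu\ge1/3$, both risks are at least of order $h^s$.

For the lower bound $h^\alpha$, let $C$ be exponential with rate $\lambda$, independently of $(T,W)$. Let $\chi$ be uniform on the $n^3$ points. Put $\xi=\sum_k\sigma_k\psi_k$ with independent fair signs, and let $\eta=c_1h^\alpha$. Let $g_z$ be proportional to $\exp(-c_0\eta z_1)$, with average one over $\mathcal Z$. For small $c_0$, the numbers $u_z=(g_z-1)/\eta$ lie in $[-1/2,1/2]$. Define

$$P(Z=z|\chi)=\frac{1+u_z\xi(\chi)}{|\mathcal Z|},\qquad S(t|w)=\exp(-\lambda t)\Big\{1+\Big(\frac{1+\eta\xi(\chi)}{g_z}-1\Big)\int_0^t\phi_*\Big\}.$$

Then $q=4+\lambda^{-1}\{\log(1+\eta\xi)-\log g_z\}$. The assumptions hold because $a\le\alpha$, and $\beta_1=c_0\eta/\lambda$.

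At each design point, $\mathbb E(1+u_z\xi)=1$ and $\mathbb E\{(1+u_z\xi)(1+\eta\xi)\}=g_z$. So the mixture law of one observation is the baseline law, for which $\beta=0$. All $\chi_i$ are distinct with probability at least $1-1/n$. Hence the $n$-sample mixture is within $1/n$ of the baseline in total variation, which proves the bound for $\beta$.

At every unobserved design point, $m$ takes two values of order $\eta$ apart with equal posterior probabilities. These points carry at least half of $P_\chi$, which proves the bound for $m$. □

**Proof of Theorem 3.4** Average $\Gamma_i(t_0)$ within each cell, and weight the cells by their empirical frequencies. These weights are $O(\kappa^2/n)$. Given the cell memberships, the proof of Lemma 6.2 shows that the standard deviation is $O(n^{-1/2})$. The conditional mean is within $O(h^s+n^{-10})$ of $n^{-1}\sum_{i\le n}P(T>t_0\mid\text{cell of }W_i)$. This is an average of independent bounded variables with mean $P(T>t_0)$. The risk is therefore $O(n^{-1/2}+(\log^4n/n)^{s/d})$.

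The two-point argument for Theorem 3.1 gives the lower bound $n^{-1/2}$. Next, use Lemma 6.5 without the term in $\phi_*$, taking $D=\delta$ and $h^d=n^{-1-2/J}$. The distance between the mixtures tends to zero. By Lemma 6.4,

$$P(T>t_0)=\exp(-4\lambda)\Big\{1\mp\zeta\delta\,\frac{\int\pi\sum_kA_k\psi_k^2\,d\mu}{\int\pi\,d\mu}+O(\delta^2)\Big\}.$$

By (6.8), both integrals have prior mean one. Their integrands are bounded, and are independent at points more than $2h$ apart in the maximum norm. Their variances are therefore $O(h^d)$. So the targets under the two priors are separated by order $\delta\asymp n^{-(1+2/J)s/d}$ with probability tending to one. Since $J$ is arbitrary, the theorem follows. □
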